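# A SHORT PROOF OF THE ASYMPTOTIC PROPERTIES OF MINIMUM f-DIVERGENCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an asymptotically normal data vector of fixed length and a smoothly imbedded model, Vos (1992) stated four first order properties of minimum $f$-divergence estimators. We give a short, self-contained proof based on two facts: a divergence increases along segments leaving the data, and the estimating equation can be linearized at a single point. The printed statement needs two corrections. First, the limit distribution is normal with mean zero, but the bias itself can be infinite; it is $o(N^{-1/2})$ under uniform integrability. Second, the range condition that Vos imposes for optimality, which is automatic when the variance matrix is nonsingular, is also necessary and sufficient for his covariance formula and his chi-square limit.

*Key words and phrases:* Quasi-likelihood, $f$-divergence, minimum divergence estimator, estimating equation, asymptotic normality, generalized inverse.

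## 1. Introduction

The quasi-likelihood method of Wedderburn (1974) and McCullagh (1983) estimates a regression parameter from a relation between the mean and the variance. Vos (1992) enlarged it to a family of methods. The data and the model are both transformed by a diffeomorphism $f$, and a divergence adapted to $f$ is minimized. His main result, Proposition 4.1, lists four properties shared by all these estimators: asymptotic unbiasedness, asymptotic normality with the quasi-likelihood covariance, optimality among roots of linear estimating equations, and a chi-square limit for the divergence.

Vos obtains these from two theorems of Ferguson (1958). One is an implicit function theorem that constructs a root near the whole model, and the other compares the resulting covariance matrices. The shortest alternative known to us is the minimum distance argument of Newey and McFadden (1994). It expands the estimating equation by the mean value theorem, after a separate theory has supplied consistency.

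The proof given here uses neither body of results. The existence and consistency of the minimizer come from the signs of one affine function. The limit distributions of the estimator and all its competitors come from the definition of the derivative. The individual devices are not new, and they are credited in Section 4. The simplification is that they suffice for the whole proposition.

The proposition cannot be proved word for word, because three of its four parts are false as printed. Unbiasedness must refer to the limit distribution, which is what the original proof establishes, unless an integrability condition is added. For a singular variance matrix, the hypothesis attached to part (3) is also needed in parts (2) and (4). We give counterexamples for both points and make no other restriction.

Section 2 contains the one property of divergences that we need, and Section 3 the proof and the counterexamples. Section 4 compares the proof with earlier ones. When no divergence exists, Vos's estimator is a continuous root of an estimating equation. The main proof covers this root too, and the Appendix constructs it by a standard contraction argument.

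## 2. Divergences along segments

Let $f:\mathcal M\to\mathcal N$ be a diffeomorphism between open subsets of $\mathbb R^n$. Let $V(\mu)$ be a variance matrix and $V^-(\mu)$ a nonsingular generalized inverse, so that $VV^-V=V$. As in Vos's construction, $V^-$ is smooth, symmetric and positive definite. Define the metric matrix $G$ on $\mathcal N$, which he writes $V_f^{-1}$, by

$$\left(\frac{\partial f}{\partial\mu}\right)'G(f(\mu))\left(\frac{\partial f}{\partial\mu}\right)=V^-(\mu).\tag{2.1}$$

DEFINITION 2.1. The *$f$-divergence*, when it exists, is a function on $\mathcal N\times\mathcal N$ of the form

$$D(z,\eta)=\phi(z)-\phi(\eta)-\nabla\phi(\eta)\cdot(z-\eta),\tag{2.2}$$

where $\phi$ has Hessian $G$ and $D(z,\eta)>0$ for $z\ne\eta$.

This is the form in which Vos uses divergences (his equations (2.1) and (2.2)). His Definition 2.2 asks that $D$ vanish on the diagonal, be positive elsewhere, and have Hessian $G(z)$ in its first argument. On a connected $\mathcal N$ this is equivalent. Indeed, put $\phi=D(\cdot,w)$ for a fixed $w$. Then $D(\cdot,\eta)-\phi$ has zero Hessian and so is affine, and the vanishing of $D(\cdot,\eta)$ and its gradient at $\eta$ gives (2.2). We do not assume that $\mathcal N$ is convex.

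PROPOSITION 2.1. *If $z,w,v\in\mathcal N$ and $w$ lies on the segment from $z$ to $v$, then $D(z,w)\le D(z,v)$.*

PROOF. We may suppose $w\neq v$. By (2.2), the function $a(x)=D(x,v)-D(x,w)$ is affine, and $a(v)\le0\le a(w)$. So $a$ is nondecreasing along the line from $v$ through $w$ to $z$, and $a(z)\ge0$. ∎

## 3. Minimum f-divergence estimators

Let $\mu:\mathcal B\to\mathcal M$ be the model and put $\eta(b)=f(\mu(b))$. We consider equations

$$Q(b)\{f(y)-\eta(b)\}=0,\tag{3.1}$$

where $Q(b)$ is an $m\times n$ matrix. Vos's assumptions are the following.

ASSUMPTION 1. The parameter set $\mathcal B\subset\mathbb R^m$ is open.

ASSUMPTION 2. The smooth map $\eta$ is a homeomorphism of $\mathcal B$ onto $\eta(\mathcal B)$.

ASSUMPTION 3. The matrix $Q(b)(\partial\eta/\partial b)$ is invertible for every $b$.

ASSUMPTION 4. $Q$ is continuously differentiable.

In this section only the continuity part of Assumption 4 is used. By (2.2), $\partial D(z,\eta)/\partial\eta=-G(\eta)(z-\eta)$. The stationary points of $b\mapsto D(f(y),\eta(b))$ are therefore the solutions of (3.1) with $Q$ equal to

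$$Q_f(b)=(\partial\eta/\partial b)'G(\eta(b)).$$

This matrix is defined whether or not $D$ exists. Vos describes his estimator both as a minimizer and as a continuous root, and we allow either description.

DEFINITION 3.1. A *minimum $f$-divergence estimator* is $\hat\beta_f=t(Y)$, where $t$ is a Borel function into $\mathcal B$ that satisfies one of the following on a neighborhood of $\mu(\mathcal B)$.

(a) $D$ exists, and $t(y)$ minimizes $D(f(y),\eta(b))$ over $\mathcal B$ whenever the minimum is attained.

(b) $t$ is continuous, $t(y)$ solves (3.1) with $Q=Q_f$, and $t(\mu(b))=b$ for all $b$.

Let $\beta$ be the true parameter, and put $\mu_0=\mu(\beta)$ and $\eta_0=f(\mu_0)$. From now on, matrices without arguments are evaluated at the true value. Write

$$J=\partial\mu/\partial b,\qquad F=\partial f/\partial\mu,\qquad W=J'V^-J.$$

Each $Q$ satisfying Assumption 3 determines

$$K=(QFJ)^{-1},\qquad L=KQF,\qquad\text{so that}\quad LJ=I.$$

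By (2.1), $Q_fF=J'V^-$. Hence Assumption 3 for $Q_f$ says that $W$ is invertible, and the matrix $L$ belonging to $Q_f$ is

$$L_0=W^{-1}J'V^-,$$

which does not depend on $f$.

We need two lemmas, neither of which involves probability.

LEMMA 3.1. *Suppose Assumptions 1 and 2 hold and $D$ exists. Let $C\subset\mathcal B$ be a closed ball centered at $\beta$. For all $z$ near $\eta_0$, the function $b\mapsto D(z,\eta(b))$ attains its minimum over $\mathcal B$, and every minimizer is interior to $C$.*

PROOF. By Assumption 2 there is a closed ball $E\subset\mathcal N$, centered at $\eta_0$, such that $\eta(b)\in E$ only for $b$ interior to $C$. The inequality

$$D(z,w)>D(z,\eta_0)\qquad\text{for all }w\in\partial E$$

holds at $z=\eta_0$. Since $\partial E$ is compact, it holds for all $z\in E$ near $\eta_0$. Take such a $z$. If $b$ is not interior to $C$, the segment from $z$ to $\eta(b)$ meets $\partial E$ at some $w$, and Proposition 2.1 gives

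$$D(z,\eta(b))\ge D(z,w)>D(z,\eta(\beta)).$$

So the minimum over the compact set $C$ is the global minimum, and it is attained only in the interior of $C$. ∎

LEMMA 3.2. *Let $Q$ be continuous and satisfy Assumption 3. As $(y,b)\to(\mu_0,\beta)$ through solutions of (3.1),*

$$b-\beta=L(y-\mu_0)+o(|y-\mu_0|).$$

PROOF. Put $e=y-\mu_0$ and $h=b-\beta$. By the definition of the derivative,

$$f(y)-\eta(b)=Fe-FJh+o(|e|+|h|).$$

Multiplying by $KQ(b)=KQ+o(1)$ and using (3.1) gives

$$0=Le-h+o(|e|+|h|).$$

Once the remainder is at most $(|e|+|h|)/2$, we have $|h|\le(2\|L\|+1)|e|$. The remainder is therefore $o(|e|)$. ∎

The following is Vos's Proposition 4.1 with the two corrections. It refers to the *range condition*

$$VV^-J=J.\tag{3.2}$$

PROPOSITION 3.1. *Suppose $\sqrt N(Y-\mu_0)$ converges in distribution to $N(0,V)$, and Assumptions 1–4 hold for $Q_f$.*

(1) *$\sqrt N(\hat\beta_f-\beta)$ is asymptotically normal with mean zero. If this sequence is uniformly integrable, then $E(\hat\beta_f-\beta)=o(N^{-1/2})$.*

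*If (3.2) holds, then also:*

(2) *The asymptotic covariance matrix in (1) is $W^{-1}$.*

(3) *Let $\tilde\beta$ solve (3.1) at $y=Y$, with probability tending to one, for any continuous $Q$ satisfying Assumption 3. Suppose $\tilde\beta$ is consistent, as it must be if $\sqrt N(\tilde\beta-\beta)$ has a limit distribution. Then $\sqrt N(\tilde\beta-\beta)$ is asymptotically normal with mean zero, and its asymptotic covariance matrix minus $W^{-1}$ is nonnegative definite.*

(4) *If $D$ exists, then $2ND(\eta(\hat\beta_f),\eta(\beta))$ is asymptotically $\chi^2_m$.*

The printed version of (4) has $\theta$ in place of $\eta$; equation (4.9) of Vos shows that $\eta$ is meant.

PROOF. For $y$ near $\mu_0$, $t(y)$ solves (3.1) with $Q=Q_f$, and $t(y)\to\beta$ as $y\to\mu_0$. In case (a) this is Lemma 3.1, since $C$ is arbitrary and an interior minimizer is stationary. In case (b) it is the definition. Thus $\hat\beta_f$ is one of the estimators $\tilde\beta$ described in (3).

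For any such $\tilde\beta$ and any $\varepsilon>0$, Lemma 3.2 shows that

$$|\tilde\beta-\beta-L(Y-\mu_0)|\le\varepsilon|Y-\mu_0|$$

with probability tending to one. Since $\sqrt N(Y-\mu_0)$ is bounded in probability,

$$\sqrt N(\tilde\beta-\beta)=L\sqrt N(Y-\mu_0)+o_p(1)\ \xrightarrow{d}\ N(0,LVL').\tag{3.3}$$

Taking $L=L_0$ proves (1), because uniform integrability makes the means converge.

Under (3.2) we have $VL_0'=JW^{-1}$. Hence $LVL_0'=W^{-1}$ whenever $LJ=I$. The choice $L=L_0$ gives (2), and the general case gives (3), since

$$LVL'-W^{-1}=(L-L_0)V(L-L_0)'.$$

Finally, the function $b\mapsto D(\eta(b),\eta_0)$ has value zero, gradient zero and Hessian $J'F'GFJ=W$ at $\beta$. With $H=\sqrt N(\hat\beta_f-\beta)$, it follows that

$$2ND(\eta(\hat\beta_f),\eta_0)=H'WH+o_p(1),\tag{3.4}$$

and (4) follows from (2). ∎

*Note A.* Without (3.2), both (2) and (4) are false. Put $R=J-VV^-J$. Expanding and using $VV^-V=V$ gives $R'V^-R=W-J'V^-VV^-J$, so the covariance matrix in (1) is

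$$L_0VL_0'=W^{-1}-W^{-1}(R'V^-R)W^{-1}.$$

The limit distribution of (3.4) therefore has mean $m-\operatorname{tr}(W^{-1}R'V^-R)$. Since $V^-$ and $W$ are positive definite, each of (2) and (4) forces $R=0$.

The printed hypotheses do not imply $R=0$. Let $f$ be the identity on $\mathbb R^2$, and take

$$\mu(b)=(b,0)',\qquad Y=(\beta,\xi/\sqrt N)',\qquad V=\operatorname{diag}(0,1),\qquad V^-=I,$$

with $\xi$ standard normal. Then $W=1$, but $\hat\beta_f=\beta$ identically.

*Note B.* Condition (3.2) holds in the settings for which the proposition was intended. It is trivial when $V$ is nonsingular. For multinomial proportions whose fitted values sum to one, $V=\operatorname{diag}(\mu_0)-\mu_0\mu_0'$ and $V^-=\operatorname{diag}(1/\mu_0)$ give $VV^-J=J-\mu_0\mathbf 1'J=J$.

More generally, suppose that for some $N$ the distributions of $Y$ have a common support, with means $\mu(b)$ and with variance $V/N$ at $\beta$. The support then lies in $\mu_0+\operatorname{range}V$, and hence so does every $\mu(b)$. So $J=VA$ for some matrix $A$, and $VV^-J=VV^-VA=J$.

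*Note C.* The expectation in (1) cannot be controlled under the printed hypotheses alone. Let $f$ be the identity on $\mathbb R^2$, and take

$$\mathcal B=(1,\infty),\qquad\mu(b)=(\log\log b,\,0)',\qquad Y\sim N(\mu(\beta),I/N),\qquad V=V^-=I.$$

The minimizer exists and is unique for every $Y$. It equals $\exp(\exp Y^1)$, where $Y^1$ is the first component of $Y$, and its mean is infinite for every $N$.

The literal conclusion does hold if $NE|Y-\mu_0|^2$ is bounded and $|t(y)|\le c(1+|y|)$. This covers, for example, repeated sampling with finite variance and a bounded $\mathcal B$. Lemma 3.2 gives $|t(y)-\beta|\le c'|y-\mu_0|$ near $\mu_0$, and the growth bound extends this to all $y$ with a larger constant. Thus $\sqrt N(\hat\beta_f-\beta)$ is bounded in $L^2$, and so is uniformly integrable.

## 4. Relationship to earlier proofs

Vos's proof transfers asymptotic normality and the range condition from $Y$ to $f(Y)$, and then applies Ferguson's theorems. It does not show that Ferguson's root minimizes the divergence. In Section 3 the transformation is removed by the identity $Q_fF=J'V^-$, the matrix $Q$ is never differentiated, and the minimizer is treated directly. No construction of the competing roots is needed, since any competitor with a limit distribution at rate $\sqrt N$ is already consistent.

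Direct proofs for related estimators go back at least to Birch (1964), for the multinomial likelihood. Shapiro (1985) reduced minimum discrepancy estimation to generalized least squares. The closest argument to Lemma 3.2 is that of Newey and McFadden ((1994), Section 3). For a root already known to be consistent, theirs is about as short as ours, although it uses the mean value theorem and inverts a random matrix. We absorb the remainder instead, as Pakes and Pollard (1989) do in a more general setting. The covariance identity in (3) is the usual proof of the Gauss–Markov theorem.

The larger saving is in consistency. The standard theorems (Newey and McFadden (1994), Section 2) use uniform convergence of the criterion or convexity in the parameter, and Assumptions 1–4 supply neither. A curved model need not give a convex criterion. Moreover,

$$D(z,\eta)-D(\eta_0,\eta)=\phi(z)-\phi(\eta_0)-\nabla\phi(\eta)\cdot(z-\eta_0)$$

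is typically unbounded over the model, even for linear least squares. Lemma 3.1 replaces this theory with a comparison on one sphere.

The ingredients of that lemma are known. The affine difference in Proposition 2.1 underlies Bregman Voronoi diagrams (Nielsen *et al.* (2007)). The monotonicity itself is the order sensitivity of scoring rules, studied by Nau (1985) and by Fissler and Ziegel (2019). Comparison on a sphere is familiar for convex criteria (Hjort and Pollard (1993)).

Fissler and Ziegel are closest here. They combine monotonicity with a sphere to show that the *expected* score has a well separated minimum, and then assume uniform convergence to obtain consistency (Propositions 2.5 and 2.9 and Theorem 2.10 of the arXiv version). We apply the monotonicity to the *observed* divergence, which makes that assumption unnecessary.

## 5. Conclusion

The first order theory of minimum $f$-divergence estimators has two steps. Assumption 2 and monotonicity along segments place the minimizer near the true value. Assumption 3 then makes it asymptotically linear, with a coefficient $L_0$ that is free of $f$.

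It follows from (3.3) that the estimators for any two transformations differ by $o_p(N^{-1/2})$. Also, the proof of (3) uses only $LJ=I$, so under (3.2) the optimality extends to competitors built from a different transformation.

## Appendix

We show that a function $t$ as in Definition 3.1(b) exists, for any $Q$ satisfying Assumptions 1–4. The proof of Proposition 3.1 does not use this fact, and the argument is the usual one for the implicit function theorem.

The solutions of (3.1) are the fixed points of

$$S_y(b)=b+KQ(b)\{f(y)-\eta(b)\}.$$

The derivative of $S_y(b)$ in $b$ is jointly continuous and vanishes at $(\mu_0,\beta)$. So for a small closed ball $C$ centered at $\beta$ and all $y$ near $\mu_0$, the map $S_y$ has Lipschitz constant $1/2$ on $C$ and moves $\beta$ by at most half the radius. It therefore maps $C$ into itself and has exactly one fixed point $s(y)$ there. We have $s(\mu_0)=\beta$, and $s$ is continuous because

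$$|s(y)-s(y')|\le2\,|S_y(s(y'))-S_{y'}(s(y'))|.$$

By Assumption 2, $|\eta(b)-\eta_0|$ is bounded away from zero for $b\notin C$, whereas $|f(y)-\eta(s(y))|\to0$ as $y\to\mu_0$. Hence, for $y$ near $\mu_0$, $s(y)$ is the unique solution of (3.1) with the smallest residual $|f(y)-\eta(b)|$. This description does not mention $\beta$, so the local solutions agree on overlaps and define $t$ on a neighborhood of $\mu(\mathcal B)$.

When $Q=Q_f$ and $D$ exists, Lemma 3.1 shows that $t(y)$ is also the unique minimizer for $y$ near the model. The two descriptions in Definition 3.1 therefore agree there.
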